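# Polynomial Decision Rules of Nearly Optimal Degree for Robust Two-stage Multiobjective Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines, up to a factor $\log^2(r+1)$, the worst-case degree that polynomial decision rules need in order to replace arbitrary recourse in robust two-stage multiobjective problems. The recourse is fixed and linear, and the data are affine in a parameter from a convex body $V\subset\mathbb R^r$. For $0<\varepsilon\le1$, whatever arbitrary recourse attains on $V+\varepsilon(V-V)$ is attained on $V$ by a rule of degree $O(r\log^2(r+1)/\sqrt\varepsilon)$. If $V$ has asymmetry at most $s$ and is instead dilated by $1+\varepsilon$, the worst-case degree is $r\min\{1/\varepsilon,\sqrt{s/\varepsilon}\}$, up to the same logarithmic factor. The bounds do not depend on the numbers of objectives, constraints or variables. For convex quadratic data and spectrahedral $V$, semidefinite programs achieve degree $O(r\log(r+1)/\varepsilon)$. Under a Slater condition, they yield a sequence of linear matrix inequality systems that characterizes weak efficiency with arbitrary recourse.

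**Keywords** Multiobjective optimization · Adjustable robust optimization · Polynomial decision rule · Semidefinite programming · Convex body

**Mathematics Subject Classification** 90C29 · 90C17 · 90C22 · 41A10

## 1 Introduction

In *adjustable robust optimization* [4], some decisions are postponed until the uncertain data have been observed. These decisions are functions of the data, so one usually restricts them to a simple class. With several objectives, the restriction can move the whole Pareto front, and one would like to know how rich the class must be to prevent this.

Chuong, Yu, Liu, Eberhard and Li [11] consider the *uncertain two-stage* multiobjective program

$$\min_{x,\,y(\cdot)}\Big\{\big(f_i(x,v)+(\theta_1^i)^\top y(v)\big)_{i=1}^m\ \Big|\ g_j(x,v)+(\theta_2^j)^\top y(v)\le0,\ j=1,\dots,n\Big\},\tag{UT}$$

where $x\in\mathbb R^q$, $v\in V\subset\mathbb R^r$, $y:V\to\mathbb R^p$, and the vectors $\theta_1^i,\theta_2^j$ are fixed. Throughout, $r\ge2$, the set $V$ is a *convex body* (compact and convex, with nonempty interior), and $f_i,g_j$ are affine in $v$. We call the data *convex quadratic* if, as in [11], each of these functions is the sum of a convex quadratic function of $x$ and a biaffine function of $(x,v)$.

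The robust counterpart of (UT) minimizes a vector $\tau\in\mathbb R^m$ subject to the following inequalities for all $v\in V$:

$$f_i(x,v)+(\theta_1^i)^\top y(v)\le\tau_i\ \ (i\le m),\qquad g_j(x,v)+(\theta_2^j)^\top y(v)\le0\ \ (j\le n).\tag{1}$$

**Definition 1.1** (*Attainable and weakly efficient pairs*) For $W\subset\mathbb R^r$, let $\mathcal A(W)$ be the set of pairs $(x,\tau)$ for which some map $y$ satisfies (1) on $W$. Let $\mathcal A_d(W)$ be the subset obtained with polynomial maps of degree at most $d$. A pair $(\bar x,\bar\tau)\in\mathcal A(V)$ is *weakly efficient* if no $(x,\tau)\in\mathcal A(V)$ has $\tau_i<\bar\tau_i$ for all $i$.

Because arbitrary maps appear intractable, [11] passes to affine rules and obtains linear matrix inequality (LMI) optimality conditions and exact semidefinite programs (SDPs) for $\mathcal A_1(V)$. Convex polynomial data, again with affine rules, are treated in [18]. Affine rules are exact on simplices, and their loss is known for covering problems [6]. Leclère [21], using [1], shows that no other convex body makes them exact for all data. Polynomial rules computed by SDPs were proposed in [7]. Related hierarchies for bilinear optimization have error $O(d^{-1/2})$ at level $d$, with constants depending on the sets involved [5, 22]. For polynomial optimization on the sphere, positive kernels give error $O(r^2/d^2)$ [14]. These works leave open the *question* of which degree recovers $\mathcal A(V)$ to a prescribed accuracy on a general uncertainty set.

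We measure accuracy by enlarging the uncertainty set, as is customary [3]. The body $V$ has *asymmetry at most $s$* if $c-V\subset s(V-c)$ for some $c\in V$. Centrally symmetric bodies have asymmetry $1$, and every body has asymmetry at most $r$. Let $D(r,s,\varepsilon)$ be the least $d$ such that every $V\subset\mathbb R^r$ of asymmetry at most $s$ has a point $c\in V$ with
$$\mathcal A\big(V+\varepsilon(V-c)\big)\subset\mathcal A_d(V)\quad\text{for all data of (UT).}$$
Our main result is that, for $1\le s\le r$ and $0<\varepsilon\le1$,

$$c_0\,r\min\Big\{\frac1\varepsilon,\sqrt{\frac s\varepsilon}\Big\}\ \le\ D(r,s,\varepsilon)\ \le\ C\,r\min\Big\{\frac1\varepsilon,\sqrt{\frac s\varepsilon}\Big\}\log^2(r+1),\tag{2}$$

with absolute constants $c_0,C>0$. Up to the logarithm, the worst symmetric sets therefore need degree $r/\sqrt\varepsilon$. The worst general sets need degree $r/\varepsilon$ for $\varepsilon\ge1/r$, and $r^{3/2}/\sqrt\varepsilon$ for $\varepsilon\le1/r$.

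Our first aim is the bound of order $\varepsilon^{-1/2}$, which also gives convergence of Pareto points at rate $d^{-2}$ for convex data under a Slater condition. The second is to realize the bound of order $\varepsilon^{-1}$ by SDPs, and so to extend the optimality conditions of [11] to arbitrary recourse. The third is to prove the lower bound in (2), which holds already for polytopes.

The proofs borrow several ideas. We view a decision rule as a statistical estimator of $v$ whose outcome probabilities are polynomials, as in the polynomial method for quantum algorithms [2]. Reading a vector from a phase by a Fourier transform is Jordan's idea [19]. Bounded amplifying polynomials and successive halving of the error are familiar from [15, 16]. Our metric is a variant of Dubiner's [12, 13]. Huang and Rudelson [17] found that asymmetry also hinders approximation by polytopes.

Section 2 constructs the rules of degree of order $\varepsilon^{-1/2}$. Section 3 treats relaxations and optimality conditions. Section 4 gives the extremal examples, and Section 5 lists open questions.

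## 2 Polynomial Rules for Two-stage Multiobjective Problems

We begin with notation. The letter $C$ denotes absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm, $B$ for its unit ball, $G$ for a standard Gaussian vector, and $\mathcal P_d$ for the real polynomials in $v$ of degree at most $d$. The gauge and support function of a body $K$ are $\|\cdot\|_K$ and $h_K$.

A body is *isotropic* if its uniform distribution has mean zero and identity covariance. Every body has an isotropic affine image. For isotropic $K\subset\mathbb R^r$,

$$B\subset K\subset(r+1)B,\qquad \mathbb E\|G\|_K\le C\sqrt{\log(r+1)},\qquad \mathbb E\,h_K(G)\le Cr\sqrt{\log(r+1)}.\tag{3}$$

The inclusions are from [20]. The two estimates are Theorems 1.4 and 1.1 of [8]; the first of them goes back to [9].

We use the unitary Fourier transform and the Gaussian
$$\mathcal Ff(u):=(4\pi)^{-r/2}\int e^{-\mathrm i\xi^\top u/2}f(\xi)\,d\xi,\qquad \phi(\xi):=(2\pi)^{-r/4}e^{-|\xi|^2/4}.$$
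Here $\phi^2$ is the density of $G$, and $\mathcal F(e^{\mathrm i\xi^\top\zeta/2}\phi)=\phi(\cdot-\zeta)$.

An *estimator of degree $d$* is a finite family $(\pi_\nu,w_\nu)$ with $w_\nu\in\mathbb R^r$, $\pi_\nu\in\mathcal P_d$, $\pi_\nu\ge0$ on $V$ and $\sum_\nu\pi_\nu=1$. For fixed $v\in V$, its *output* is the random vector $w$ equal to $w_\nu$ with probability $\pi_\nu(v)$. It is *unbiased* if $\mathbb Ew=v$ for all $v\in V$. If a second estimator is chosen according to the outcome of a first, the probabilities multiply and the degrees add.

Suppose that an unbiased estimator has all outputs in $W$, and that $y^*$ satisfies (1) on $W$. Put $y(v):=\sum_\nu\pi_\nu(v)y^*(w_\nu)$. Since $f_i$ is affine in $v$,

$$\tau_i-f_i(x,v)-(\theta_1^i)^\top y(v)=\sum_\nu\pi_\nu(v)\big[\tau_i-f_i(x,w_\nu)-(\theta_1^i)^\top y^*(w_\nu)\big].\tag{4}$$

The brackets are nonnegative, and the constraints are handled in the same way. Hence $\mathcal A(W)\subset\mathcal A_d(V)$.

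**Theorem 2.1** (Rules on an arbitrary convex body) *Let $0<\varepsilon\le1$ and $d\ge Cr\log^2(r+1)/\sqrt\varepsilon$. Then $V$ has an unbiased estimator of degree $d$ with outputs in $V+\varepsilon(V-V)$. Consequently, for all data of* (UT),
$$\mathcal A\big(V+\varepsilon(V-V)\big)\subset\mathcal A_d(V)\subset\mathcal A(V).$$

No convexity in $x$ is needed. The proof locates $v$ at successively finer scales and then removes the bias exactly.

Let $\mathcal L$ be the compact set of affine functions $\ell$ with $0\le\ell\le1$ on $V$, and let $\ell'$ denote the linear part of $\ell$. For $v,z\in V$ and $0<\eta\le1$, define a metric and a norm by
$$\varrho(v,z):=\max_{\ell\in\mathcal L}\big|\sqrt{\ell(v)}-\sqrt{\ell(z)}\big|,\qquad \|h\|_{z,\eta}:=\max_{\ell\in\mathcal L}\frac{|\ell'(h)|}{\eta(\sqrt{\ell(z)}+\eta)}.$$

**Lemma 2.1** *With $t:=\varrho(v,z)/\eta$, the following hold.*

(a) $\|v-z\|_{z,\eta}\le t\max\{2,t\}$ *and* $t\le\max\{1,2\|v-z\|_{z,\eta}\}$.

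(b) $\|h\|_{v,\eta}\le(1+t)\|h\|_{z,\eta}$ *and* $\|h\|_{z,\eta/2}\le4\|h\|_{z,\eta}$.

(c) *If $\|h\|_{z,\eta}\le4$, then $z+h\in V+8\eta^2(V-V)$.*

*Proof* Put $a:=\sqrt{\ell(z)}$ and $\Delta:=|\sqrt{\ell(v)}-a|$. Then
$$\Delta\max\{\Delta,a\}\le|\ell'(v-z)|\le\Delta(2a+\Delta),$$
and $\max\{\Delta,a\}\ge(a+\eta)/2$ when $\Delta\ge\eta$. This gives (a). Comparing denominators gives (b).

In (c), we have $\ell(z+h)\ge a^2-4\eta(a+\eta)\ge-8\eta^2$ for every $\ell\in\mathcal L$. For $\xi\ne0$, the choice $\ell(v)=(h_V(\xi)-\xi^\top v)/h_{V-V}(\xi)$ yields $\xi^\top(z+h)\le h_V(\xi)+8\eta^2h_{V-V}(\xi)$. □

**Lemma 2.2** *Let $t_0\in[0,1]$, $0<\eta\le1$, and let $L$ be a positive integer. There is a polynomial $H$ of degree at most $3L/\eta$ such that $|H|\le144$ on $[0,1]$ and*
$$\Big|H(t)-\frac{t-t_0}{\eta(\sqrt{t_0}+\eta)}\Big|\le2e^{-L/4}\quad\text{for } t\in[0,1]\text{ with }|\sqrt t-\sqrt{t_0}|\le\eta.$$

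*Proof* Let $k$ be the largest odd integer not exceeding $1/\eta$, so that $k\ge1/(3\eta)$. For $b\in[-1,1]$, put
$$F(b):=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2,\qquad \varphi:=\arcsin\frac{b-\sqrt{t_0}}2 .$$
This is a polynomial of degree $2k-2$ with $0\le F(b)\le\min\{1,36\eta^2/(b-\sqrt{t_0})^2\}$. If $|b-\sqrt{t_0}|\le\eta$, then $|k\varphi|\le\pi/6$ and $F(b)\ge9/\pi^2>0.9$.

Define a polynomial $\widetilde F$ by $\widetilde F(b^2)=1-(1-F(b))(1-F(-b))$. For $t\in[0,1]$, write $\beta:=|\sqrt t-\sqrt{t_0}|/\eta$. Then $0\le\widetilde F(t)\le\min\{1,72/\beta^2\}$, and $\widetilde F(t)\ge0.9$ if $\beta\le1$.

Let $\Omega(t)$ be the probability of more than $L/2$ successes in $L$ independent trials with success probability $\widetilde F(t)$. Markov's inequality gives $\Omega\le\min\{1,144/\beta^2\}$. Hoeffding's inequality gives $\Omega\ge1-e^{-L/4}$ if $\beta\le1$. The linear function in the statement has modulus at most $\beta\max\{2,\beta\}$, so its product with $\Omega$ is the required $H$. □

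**Lemma 2.3** (One localization step) *Let $z\in V$, $0<\eta\le1$ and $0<\delta\le1/(r+1)$. There is an estimator of degree at most $Cr\eta^{-1}\log^2(1/\delta)$ whose outputs satisfy $\|w-z\|_{z,\eta}\le3$, and such that*
$$\mathbb P\big(\|w-v\|_{z,\eta}>1/32\big)\le\delta,\qquad\|\mathbb Ew-v\|_{z,\eta}\le\delta$$
*for every $v\in S:=\{v\in V\mid\varrho(v,z)\le\eta\}$.*

*Proof* It suffices to obtain both bounds with $106\delta$ in place of $\delta$. Write $\|\cdot\|$ for $\|\cdot\|_{z,\eta}$ and $\|\cdot\|_*$ for its dual norm. Choose linear coordinates in which its unit ball is isotropic, and put $\lambda:=\log(1/\delta)$. The two norms are respectively $1$-Lipschitz and $(r+1)$-Lipschitz. By (3) and Gaussian concentration, there is an absolute $C_1\ge1$ with
$$\mathbb P(\|G\|>C_1\sqrt\lambda)\le\delta^2,\qquad\mathbb P(\|G\|_*>C_1r\sqrt\lambda)\le\delta^2 .$$
Set
$$\sigma:=\frac1{64C_1\sqrt\lambda},\qquad\zeta:=\frac{v-z}\sigma,\qquad\Xi:=\{\xi\mid\|\xi\|_*\le C_1r\sqrt\lambda\},\qquad\Lambda:=32C_1^2r\lambda.$$

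The dual unit ball is the convex hull of the functionals $\pm\ell'/(\eta(\sqrt{\ell(z)}+\eta))$. Thus each $\xi\in\Xi$ has a finite representation
$$\frac{\xi^\top\zeta}2=\Lambda\sum_k\beta_k\frac{\ell_k(v)-\ell_k(z)}{\eta(\sqrt{\ell_k(z)}+\eta)},\qquad\ell_k\in\mathcal L,\quad\sum_k|\beta_k|\le1.$$
Apply Lemma 2.2 to each fraction, with accuracy $\delta/\Lambda$. This requires $L\le C\lambda$. We obtain a real polynomial $R_\xi$ of degree at most $C\lambda/\eta$, bounded in modulus by $144\Lambda$ on $V$ and within $\delta$ of $\xi^\top\zeta/2$ on $S$.

A Taylor polynomial $T$ of degree at most $C\Lambda$ approximates $e^{\mathrm it}$ within $\delta$ for $|t|\le144\Lambda$. Then $\Phi_\xi:=T(R_\xi)/(1+\delta)$ has degree at most $Cr\lambda^2/\eta$ and is within $3\delta$ of $e^{\mathrm i\xi^\top\zeta/2}$ on $S$. Use a single such polynomial on each cell of a sufficiently fine finite Borel partition of $\Xi$. Then $\Phi_\xi$ is measurable in $\xi$, and
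$$|\Phi_\xi|\le1\ \text{ on }V,\qquad|\Phi_\xi-e^{\mathrm i\xi^\top\zeta/2}|\le4\delta\ \text{ on }S.$$
Put $\Phi_\xi:=0$ for $\xi\notin\Xi$, and define
$$\kappa(v,u):=\big|\mathcal F\big(\xi\mapsto\Phi_\xi(v)\phi(\xi)\big)(u)\big|^2 .$$
This is a nonnegative polynomial in $v$ of the required degree. Plancherel's theorem gives $\int\kappa(v,u)\,du\le1$ on $V$. For $v\in S$, the transform is within $5\delta$ of $\phi(\cdot-\zeta)$ in $L^2$. By the Cauchy–Schwarz inequality,

$$\int|\kappa(v,u)-\phi(u-\zeta)^2|\,du\le10\delta.\tag{5}$$

Partition $\{u\mid\|\sigma u\|\le3\}$ into finitely many Borel cells of $\|\cdot\|$-diameter at most $\min\{\delta,1/64\}/\sigma$. To each cell assign the probability $\int_{\rm cell}\kappa(v,u)\,du$ and the output $z+\sigma u_0$, where $u_0$ is a point of the cell. With the remaining probability, output $z$.

Let $v\in S$. Then $\|v-z\|\le2$, so every output satisfies $\|w-v\|\le5$. Suppose first that $u$ is drawn as $\zeta+G$. On the event $\|\sigma G\|\le1/64$, the output is within $\min\{\delta,1/64\}$ of $v+\sigma G$. This event is symmetric in $G$ and has probability at least $1-\delta^2$. So the failure probability is at most $\delta^2$, and the bias is at most $\delta+5\delta^2$. By (5), the actual outcome probabilities differ from these by at most $20\delta$ in the $\ell_1$-norm. Both claims follow. □

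*Proof of Theorem 2.1* Let $J$ be the least integer for which $\eta:=2^{-J}$ satisfies $8\eta^2\le\varepsilon$. Let $\delta:=c_1r^{-5}$, where $c_1>0$ is a small absolute constant. The constants $C$ below do not depend on $c_1$.

*Step 1: Localization.* Fix $z_0\in V$. For $j=0,\dots,J$, run the estimator of Lemma 2.3 with the parameters
$$z_j,\qquad\eta_j:=2^{-j},\qquad\delta_j:=2^{-9(J-j)}\delta .$$
Call its output $w^j$, and let $z_{j+1}$ be a point of $V$ nearest to $w^j$ in $\|\cdot\|_{z_j,\eta_j}$. The composite estimator has output $w:=w^J$, and we also record $z:=z_J$. Its degree is
$$d_0\le\sum_{j=0}^JCr2^j\big(\log(1/\delta)+J-j\big)^2\le Cr\varepsilon^{-1/2}\log^2(1/\delta).$$

Fix $v\in V$, and say that stage $j$ *fails* if $\|w^j-v\|_{z_j,\eta_j}>1/32$. We have $\varrho(v,z_0)\le1=\eta_0$. If $\varrho(v,z_j)\le\eta_j$ and stage $j$ does not fail, then $\|z_{j+1}-v\|_{z_j,\eta_j}\le1/16$. Lemma 2.1(b) gives $\|z_{j+1}-v\|_{v,\eta_{j+1}}\le1/2$, and part (a) gives $\varrho(v,z_{j+1})\le\eta_{j+1}$. Hence the first failure occurs at stage $j$ with probability at most $\delta_j$.

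Whether or not a stage fails, $\|z_{j+1}-z_j\|_{z_j,\eta_j}\le6$, so $\varrho(z_{j+1},z_j)\le12\eta_j$. Put $t:=\varrho(v,z)/\eta$. A first failure at stage $j$ therefore implies $t\le25\cdot2^{J-j}$. Let $E$ be the event that some stage $j<J$ fails. Outside $E$ we have $t\le1$, and summation over $j$ gives

$$\mathbb E\big[(1+t)^8\,1_E\big]\le C\delta,\qquad\mathbb E(1+t)^8\le C.\tag{6}$$

By Lemma 2.1, every outcome satisfies $\|w-v\|_{v,\eta}\le4(1+t)^3$. Outside $E$, the conditional bias of the last stage is at most $2\delta$ in $\|\cdot\|_{v,\eta}$. Together with (6), this yields

$$\|\mathbb Ew-v\|_{v,\eta}\le C\delta.\tag{7}$$

*Step 2: Removing the bias.* List the outcomes of Step 1 as $(\pi_\nu,w_\nu,z_\nu)$, and put $t_\nu:=\varrho(v,z_\nu)/\eta$. For each $\nu$, choose an Auerbach basis $b_{\nu1},\dots,b_{\nu r}$ of $\|\cdot\|_{z_\nu,\eta}$. This means that these vectors and their coordinate functionals $b_{\nu l}^*$ all have norm one. Define the polynomials
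$$D_\nu(v):=\delta\sum_{l=1}^r\big(b_{\nu l}^*(v-z_\nu)\big)^2,\qquad\overline D:=\sum_\nu\pi_\nu D_\nu,\qquad\widetilde\pi_\nu:=\pi_\nu(1+D_\nu-\overline D).$$
Then $\sum_\nu\widetilde\pi_\nu=1$, and on $V$,

$$\frac\delta r\|v-z_\nu\|_{z_\nu,\eta}^2\le D_\nu(v)\le\delta r(1+t_\nu)^4 .\tag{8}$$

By (6), $\overline D\le Cr\delta\le1/2$ on $V$. Consider the polynomial map $e(v):=\sum_\nu\widetilde\pi_\nu(v)(v-w_\nu)$. From (6)–(8),
$$\|e(v)\|_{v,\eta}\le C\delta+4\sum_\nu\pi_\nu(D_\nu+\overline D)(1+t_\nu)^3\le Cr\delta .$$
Lemma 2.1 and (8) now show that, for every $\nu$ and $l$ and every $v\in V$,
$$|b_{\nu l}^*(e(v))|\le Cr\delta(1+t_\nu)\le Cr\delta\Big(1+\sqrt{rD_\nu/\delta}\Big)\le Cr^{3/2}\sqrt\delta\,\big(\tfrac12+D_\nu\big).$$
For small enough $c_1$, the last quantity is at most $(1+D_\nu-\overline D)/r$. Hence the polynomials
$$\frac12\Big(\frac{\widetilde\pi_\nu}r\pm\pi_\nu\,b_{\nu l}^*(e)\Big)$$
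are nonnegative on $V$. They sum to one and have degree at most $3d_0+2$. Give them the outputs $w_\nu\pm b_{\nu l}$. The mean output is
$$\sum_\nu\widetilde\pi_\nu w_\nu+\sum_\nu\pi_\nu\sum_lb_{\nu l}^*(e)\,b_{\nu l}=(v-e)+e=v.$$
Finally, $\|w_\nu\pm b_{\nu l}-z_\nu\|_{z_\nu,\eta}\le4$, so all outputs lie in $V+\varepsilon(V-V)$ by Lemma 2.1(c). The inclusions follow from (4). □

The *Slater condition* of [11] provides $\hat x$, $\hat\tau$, an affine rule $\hat y$ and $\gamma>0$ such that, on $V$ and for all $i,j$,

$$f_i(\hat x,v)+(\theta_1^i)^\top\hat y(v)\le\hat\tau_i,\qquad g_j(\hat x,v)+(\theta_2^j)^\top\hat y(v)\le-\gamma .\tag{9}$$

Let $\omega(x)$ be the largest oscillation on $V$ of the functions $f_i(x,\cdot)$ and $g_j(x,\cdot)$.

**Corollary 2.1** (Approximation of the Pareto front) *Let the data be convex in $x$, let (9) hold, and take $d,\varepsilon$ as in Theorem 2.1. If $(x,\tau)\in\mathcal A(V)$ and $t:=\varepsilon\omega(x)/\gamma\le1$, then*
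$$\big((1-t)x+t\hat x,\ (1-t)\tau+t\hat\tau+\varepsilon\omega(x)\mathbf 1\big)\in\mathcal A_d(V).$$
*Thus every attainable pair is approached at rate $r^2\log^4(r+1)/d^2$.*

*Proof* At any point of $v+\varepsilon(V-V)$, the recourse chosen for $v\in V$ violates (1) by at most $\varepsilon\omega(x)$. Apply Theorem 2.1 with all $f_i,g_j$ lowered by this amount. Then combine the resulting rule with $\hat y$, using the weights $1-t$ and $t$. □

## 3 Semidefinite Programming Relaxations and Optimality

Let $\mathcal Q_d$ be the convex cone generated by the products $\ell P^2$, where $\ell$ is affine and nonnegative on $V$, and $P$ is a real polynomial with $2\deg P+1\le d$. In this section, $c$ is the centroid of $V$.

**Theorem 3.1** (Certified rules) *Let $0<\varepsilon\le1$ and $d\ge Cr\log(r+1)/\varepsilon$. Then $V$ has an unbiased estimator with probabilities in $\mathcal Q_d$ and outputs in $V+\varepsilon(V-c)$.*

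*Proof* The statement is affinely invariant, so let $V$ be isotropic. Write $P\preccurlyeq P'$ if $P'-P\in\mathcal Q_d$. We use two standard facts.

- By the Markov–Lukács theorem, a polynomial of degree at most $2j+1$ that is nonnegative on $[-1,1]$ equals $(1+t)S_1+(1-t)S_2$, with sums of squares $S_1,S_2$ of degree at most $2j$. So univariate inequalities in a linear form of $v$, valid on its range over $V$ and of degree at most $2j+1\le d$, hold in the order $\preccurlyeq$.
- The integral of an integrable function with values in a finite-dimensional convex cone lies in that cone.

Let $\mathcal K$ be the convex cone generated by the pairs $(\pi,\pi w)$ with $\pi\in\mathcal Q_d$ and $w\in V$. It suffices to show that $(1+\varepsilon,v)\in\mathcal K$, since one can then divide the weights and multiply the points by $1+\varepsilon$.

*Step 1: The kernel.* Put
$$a:=\mathbb E\|G\|_V,\qquad h(\xi):=\max_{v\in V}|\xi^\top v|,\qquad R:=2\mathbb Eh(G)+r+1,\qquad\sigma:=\frac{\varepsilon}{100(a+1)}.$$
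The cutoff $\chi:=\min\{1,(2-h/R)_+\}$ is $1$-Lipschitz, and $Z^2:=\int\chi^2\phi^2\ge1/2$ by Markov's inequality. Let $\mu$ be the probability measure with density $Z^{-2}\chi^2\phi^2$. By (3) and the assumption on $d$, there is an integer $k$ such that, with $\delta:=5\cdot2^{-k}$,
$$4k+1\le d,\qquad k\ge2eR/\sigma,\qquad\delta\big(1+(r+1)^3\big)\le\varepsilon/2 .$$

Let $T$ be the Taylor polynomial of $e^{\mathrm it}$ of degree $k$. We evaluate it at $t:=\xi^\top\zeta/2$, where $\zeta:=v/\sigma$. For $v\in V$ and $\xi\in\operatorname{supp}\chi$, we have $|t|\le R/\sigma$. On this interval, both $|T-e^{\mathrm it}|$ and $|T'-\mathrm iT|$ are at most $2^{-k}$. Hence $|T|^2\le1+\delta$ there, and $\beta:=1-\operatorname{Im}(\overline TT')$ satisfies $|\beta|\le\delta$.

Define $\Psi:=\mathcal F(Z^{-1}\chi\phi T)$ and $\kappa:=|\Psi|^2$. For each $u$, the polynomial $\kappa$ is a sum of squares in $v$. The function being transformed is Lipschitz with compact support, so $\Psi$, $u\Psi$ and $\nabla_u\Psi$ are square integrable. Plancherel's theorem and $u\mathcal Ff=\mathcal F(-2\mathrm i\nabla f)$ give

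$$\int\kappa\,du=\int|T|^2d\mu\preccurlyeq1+\delta,\qquad\int\sigma u\,\kappa\,du=v-v\int\beta\,d\mu .\tag{10}$$

Using also $\nabla\phi=-\xi\phi/2$, we find
$$\rho:=(u-\zeta+2\nabla_u)\Psi=-\mathrm iZ^{-1}\mathcal F\Big(\phi\big[2T\nabla\chi+\chi(T'-\mathrm iT)\zeta\big]\Big).$$
Since $v_l^2\preccurlyeq(r+1)^2$ and $r\le(r+1)/\sigma\le k$, the parallelogram identity yields

$$\int|\rho|^2du\preccurlyeq4\big(4(1+\delta)+k^34^{-k}\big)\le36.\tag{11}$$

*Step 2: The mass.* Let $N(u):=\mathbb E\|u+G\|_V$. The gradient $\vartheta$ of $\|\cdot\|_V$ exists almost everywhere and lies in the polar body $V^\circ\subset B$. Gaussian integration by parts and Euler's identity give
$$\nabla N\in V^\circ,\qquad\Delta N(u)=\mathbb E\big[\vartheta(u+G)^\top G\big]\le a,\qquad N=u^\top\nabla N+\Delta N .$$
Moreover, $(u-\zeta)\kappa=\operatorname{Re}(\overline\Psi\rho)-\nabla_u\kappa$. Integration by parts in $u$ therefore shows that
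$$\sigma\int N\kappa=\int(v^\top\nabla N)\kappa+2\sigma\int(\Delta N)\kappa+\sigma\operatorname{Re}\int\overline\Psi\,\rho^\top\nabla N .$$
For each $u$, the affine function $1-v^\top\nabla N(u)$ is nonnegative on $V$. Also, $\kappa+|\rho|^2-2\operatorname{Re}(\overline\Psi\rho^\top\nabla N)$ is a sum of squares in $v$, because $|\nabla N|\le1$. By (10) and (11),

$$\sigma\int N\kappa\preccurlyeq(1+\delta)(1+2\sigma a+\sigma/2)+18\sigma\le1+\delta+\varepsilon/2 .\tag{12}$$

*Step 3: Assembly.* For each $u$ and each $w\in\mathbb R^r$, the pair $(\|w\|_V\kappa,\kappa w)$ belongs to $\mathcal K$. Take $w=\sigma(u+G)$ and integrate over $u$ and $G$. By (10),
$$\Big(\sigma\int N\kappa,\ v-v\int\beta\,d\mu\Big)\in\mathcal K .$$
Next give the signed coordinate vectors $\pm e_l\in V$ the weights $\frac\delta4\int(v_l\pm\beta/\delta)^2d\mu$. They contribute the missing vector $v\int\beta\,d\mu$, and their total weight is $\preccurlyeq\delta(r+1)^3$. With (12), we obtain $(P,v)\in\mathcal K$ for some $P\preccurlyeq1+\varepsilon$. Placing the weight $1+\varepsilon-P$ at $0\in V$ completes the proof. □

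**Semidefinite Programming Relaxations.** For the rest of this section, we adopt the setting of [11]. The data are convex quadratic, and
$$V=\Big\{v\ \Big|\ A(v):=A_0+\sum_lv_lA_l\succeq0\Big\},$$
where $A(\hat v)\succ0$ for some $\hat v$. For $d=2k+1$, let $[v]$ be the vector of monomials of degree at most $k$, and put
$$\mathcal M_d:=\Big\{[v]^\top S[v]+\operatorname{Tr}\big(W(A(v)\otimes[v][v]^\top)\big)\ \Big|\ S\succeq0,\ W\succeq0\Big\}.$$
By SDP duality, every affine function that is nonnegative on $V$ lies in $\mathcal M_1$. Hence $\mathcal Q_d\subset\mathcal M_d$.

Let $\mathcal S_d$ be the set of pairs $(x,\tau)$ for which some $y\in\mathcal P_d^p$ puts every slack of (1) in $\mathcal M_d$. This set is semidefinite representable: replace each term $x^\top Qx$ by $\operatorname{Tr}(QX)$ with $X\succeq xx^\top$. Minimizing a weighted sum $\alpha^\top\tau$ over $\mathcal S_1$ is equivalent to the relaxation of [11]. By (4) and Theorem 3.1,

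$$\mathcal A\big(V+\varepsilon(V-c)\big)\subset\mathcal S_d\subset\mathcal A_d(V)\quad\text{for odd }d\ge Cr\log(r+1)/\varepsilon .\tag{13}$$

**Optimality Conditions.** A linear functional $L$ on $\mathcal P_d$ is nonnegative on $\mathcal M_d$ exactly when $L([v][v]^\top)\succeq0$ and $L(A(v)\otimes[v][v]^\top)\succeq0$. Given $\bar\tau$, the system $(\mathrm C_d)$ asks for such functionals $L_1^i,L_2^j$, with $\alpha_i:=L_1^i(1)$, satisfying
$$\sum_i\alpha_i=1,\qquad\sum_i\theta_1^iL_1^i+\sum_j\theta_2^jL_2^j=0,$$
$$\sum_iL_1^i\big(f_i(x,\cdot)\big)+\sum_jL_2^j\big(g_j(x,\cdot)\big)\ge\alpha^\top\bar\tau\quad\text{for all }x\in\mathbb R^q .$$
The last line says that a quadratic function of $x$ is nonnegative, so it is an LMI in the functionals. Up to normalization, $(\mathrm C_1)$ is the system of [11, Theorem 2.1].

**Theorem 3.2** (LMI optimality with arbitrary recourse) *In this setting, let (9) hold and let $(\bar x,\bar\tau)\in\mathcal A(V)$.*

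(i) **(One level)** *If $(\mathrm C_d)$ has a solution for some $d$ as in (13), then $\alpha^\top\tau\ge\alpha^\top\bar\tau$ for all $(x,\tau)\in\mathcal A(V+\varepsilon(V-c))$.*

(ii) **(Characterization)** *The pair $(\bar x,\bar\tau)$ is weakly efficient if and only if $(\mathrm C_d)$ is solvable for every odd $d$.*

*Proof* (i) Apply the functionals to the slacks provided by (13), and add the results. The terms containing $y$ cancel.

(ii) Suppose that every $(\mathrm C_d)$ is solvable, and put $\lambda:=\sum_jL_2^j(1)$. Applying the functionals to the affine slacks of (9) gives

$$\gamma\lambda\le\alpha^\top(\hat\tau-\bar\tau).\tag{14}$$

So $\lambda$ is bounded independently of $d$. Let $(x,\tau)\in\mathcal A(V)$. Lower the data by $\varepsilon\omega(x)$ as in Corollary 2.1, and use (13). For large $d$, this gives
$$\max_i(\tau_i-\bar\tau_i)\ge\alpha^\top(\tau-\bar\tau)\ge-\varepsilon\omega(x)(1+\lambda).$$
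Letting $\varepsilon\to0$ proves weak efficiency.

Conversely, let the pair be weakly efficient. Consider the tuples $(P_1^i,P_2^j)\in\mathcal P_d^{m+n}$ for which some $x$ and $y\in\mathcal P_d^p$ satisfy
$$P_1^i>f_i(x,\cdot)+(\theta_1^i)^\top y-\bar\tau_i,\qquad P_2^j>g_j(x,\cdot)+(\theta_2^j)^\top y\quad\text{on }V.$$
They form a nonempty open convex set that excludes $0$. Hence some nonzero tuple $(L_1^i,L_2^j)$ defines a functional that is nonnegative on this set.

The set is stable under adding polynomials that are nonnegative on $V$. So each $L_1^i$ and $L_2^j$ is nonnegative on such polynomials, and it vanishes identically if its value at $1$ is zero. Varying $y$ gives the equation involving the vectors $\theta$, and varying $x$ gives the quadratic inequality. Thus (14) holds. If $\alpha=0$, then $\lambda=0$ and all the functionals vanish, a contradiction. We may therefore normalize $\sum_i\alpha_i=1$. □

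## 4 Examples that Require High Degree

**Theorem 4.1** (Lower bound) *Let $1\le s\le r$ and $0<\varepsilon\le1$. There are a polytope $V\subset\mathbb R^r$ of asymmetry at most $s$ and a linear instance of* (UT) *with one objective such that the following hold.*

(i) *For every $c\in V$, arbitrary recourse attains $\tau=\varepsilon$ on $V+\varepsilon(V-c)$.*

(ii) *A rule of degree $d$ attains $\tau=\varepsilon$ on $V$ only if $d\ge c_0\,r\min\{1/\varepsilon,\sqrt{s/\varepsilon}\}$.*

The proof uses a limit on estimation within a small spherical cap. Write $u=(u',u'')\in\mathbb R^k\times\mathbb R$.

**Lemma 4.1** *Let $k\ge1$ and $0<\vartheta\le1$. Let finitely many polynomials $\pi_\nu$ of degree at most $d$ be nonnegative with sum one on the unit sphere of $\mathbb R^{k+1}$, and let $a_\nu\in\mathbb R^{k+1}$. Suppose that*
$$\sum_\nu\pi_\nu(u)|a_\nu-u|^2\le\vartheta^2/1600$$
*for all unit vectors $u$ with $|u'|\le\vartheta/2$ and $u''>0$. Then $d>(k+1)/(2e\vartheta)$.*

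*Proof* By comparison of volumes, a maximal $\vartheta/10$-separated subset of $\{|u'|\le\vartheta/2\}$ has $M\ge5^k$ points. Lift them to points $u_1,\dots,u_M$ of the cap. Assign each $a_\nu$ to a nearest $u_i$, and let $P_i$ be the sum of the corresponding $\pi_\nu$. Markov's inequality gives $P_j(u_j)\ge3/4$. Thus every column of the matrix $(P_i(u_j))-I$ has $\ell_1$-norm at most $1/2$.

The map $U(h):=(h\sin|h|/|h|,\ \cos|h|)$ is analytic on $\mathbb R^k$, and $u_j=U(h_j)$ with $|h_j|\le\vartheta$. Let $T_i$ be the Taylor polynomial of $P_i\circ U$ of degree $k$ at $0$. For any signs and any unit vector $h$, the function $t\mapsto\sum_i\pm P_i(U(th))$ is a trigonometric polynomial of degree at most $d$, bounded by one. By Bernstein's inequality [10], its derivative of order $k+1$ is bounded by $d^{k+1}$. If $d\vartheta\le(k+1)/(2e)$, it follows that
$$\sum_i|P_i(u_j)-T_i(h_j)|\le\frac{(d\vartheta)^{k+1}}{(k+1)!}\le2^{-(k+1)}\le\frac14 .$$
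Then $(T_i(h_j))$ is invertible, so the $T_i$ are linearly independent. This gives $5^k\le\binom{2k}k\le4^k$, a contradiction. □

*Proof of Theorem 4.1* *The uncertainty set.* Put $b:=\lceil s/4\rceil$ and $k:=r+1-2b$. Then $2b-1\le s$, $k\ge1$ and $k+1\ge r/2$. Let $\kappa:=1-\varepsilon/(2b)$, and choose a polytope $K=-K$ in $\mathbb R^{k+1}$ with $\kappa B\subset K\subset B$. Define
$$V:=\operatorname{conv}\big\{(u',\,u''e_j,\,e_j)\ \big|\ u\in K,\ j=1,\dots,b\big\}\subset\mathbb R^k\times\mathbb R^b\times\mathbb R^b .$$
Thus $V$ is spanned by $b$ approximate balls that share the coordinates $u'$. Its affine hull has dimension $k+2b-1=r$, and we identify it with $\mathbb R^r$.

For $c^0:=(0,0,\mathbf 1/b)$ and a generator $v=(u',u''e_j,e_j)$,
$$c^0-\frac{v-c^0}{2b-1}=\frac{(-u',-u''e_j,e_j)+2\sum_{i\ne j}(0,0,e_i)}{2b-1}\in V .$$
So the asymmetry of $V$ is at most $2b-1\le s$.

*The instance.* Let $v_1,\dots,v_p$ be the vertices of $V$. With first-stage variables $(x,\lambda)\in\mathbb R^r\times\mathbb R$, minimize $\lambda$ subject to
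$$\lambda\ge0,\qquad y(v)\ge0,\qquad\sum_\nu y_\nu(v)=1+\lambda,\qquad\sum_\nu y_\nu(v)v_\nu=v+x .$$
The choice $(x,\lambda)=(\varepsilon c,\varepsilon)$ proves (i).

Suppose that a rule of degree $d$ is feasible on $V$ with $\lambda\le\varepsilon$. Then $V+x\subset(1+\lambda)V$, and comparing support functions gives $x\in\lambda V$. After adding $\varepsilon-\lambda$ to $y_1$, we have, for some $c\in V$ and all $v\in V$,

$$y(v)\ge0,\qquad\sum_\nu y_\nu(v)=1+\varepsilon,\qquad\sum_\nu y_\nu(v)v_\nu=v+\varepsilon c .\tag{15}$$

*The degree.* The relations (15) are affinely invariant, so we return to the three blocks of coordinates. Write $v_\nu=(a_\nu',a_\nu''e_{j(\nu)},e_{j(\nu)})$ with $a_\nu\in K$. The point $c=(c',c'',c''')$ satisfies $|c'|\le1$ and $|c_j''|\le c_j'''$ for all $j$. Choose $j$ with $c_j'''\le1/b$, and put $\beta:=\varepsilon c_j'''\le\varepsilon/b$.

For a unit vector $u$, evaluate (15) at $v=(\kappa u',\kappa u''e_j,e_j)$. By the third block, the indices with $j(\nu)=j$ have total weight $1+\beta$, and the other indices have total weight at most $\varepsilon$. The first two blocks then give
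$$\sum_{j(\nu)=j}y_\nu\,a_\nu^\top u\ge\kappa-\beta-2\varepsilon|u'| .$$
For $j(\nu)=j$, put $\pi_\nu:=y_\nu/(1+\beta)$. These are polynomials in $u$ of degree at most $d$. Since $|a_\nu|\le1$,
$$\sum_{j(\nu)=j}\pi_\nu|a_\nu-u|^2\le2\big(1-\kappa+2\beta+2\varepsilon|u'|\big)\le\frac{5\varepsilon}b+4\varepsilon|u'| .$$

Let $\vartheta:=6400(\varepsilon+\sqrt{\varepsilon/b})$. If $\vartheta\le1$, Lemma 4.1 applies and gives $d>r/(4e\vartheta)$. This proves (ii), because $b\ge s/4$.

If $\vartheta>1$, then $\min\{1/\varepsilon,\sqrt{s/\varepsilon}\}\le25600$, so it suffices to bound $d$ below by a constant multiple of $r$. Draw the point $(1+\varepsilon)v_\nu-\varepsilon c$ with probability $y_\nu/(1+\varepsilon)$. Keep its first block and the $j$th entry of its second block, and divide by $\kappa$. By (15), this random vector has mean $u$, and its norm is at most $6$. The average of $57600$ independent copies satisfies Lemma 4.1 with $\vartheta=1$ and degree $57600d$. Hence $57600d>r/(4e)$. □

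**Corollary 4.1** (Worst-case degree) *The estimate (2) holds. It remains true if the definition of $D(r,s,\varepsilon)$ is restricted to spectrahedra or to polytopes.*

*Proof* The lower bound is Theorem 4.1. The upper bound of order $1/\varepsilon$ follows from Theorem 3.1 and (4). If $c-V\subset s(V-c)$, then $V-V\subset(1+s)(V-c)$. So Theorem 2.1, applied with $\varepsilon/(1+s)$, gives the upper bound of order $\sqrt{s/\varepsilon}$. □

## 5 Conclusions and Open Questions

For fixed linear recourse and affine uncertainty, the worst-case degree needed to match arbitrary recourse is determined, within a factor $\log^2(r+1)$, by the dimension, the asymmetry and the accuracy $\varepsilon\le1$. The affine relaxation and optimality conditions of [11] form the first level of a hierarchy that, under the Slater condition, recovers the unrestricted problem. For $1/r\le\varepsilon\le1$, the worst-case degree of this hierarchy is optimal among all polynomial rules, up to one logarithm. Its size grows like a power of $\binom{r+d}{d}$, so these results do not give polynomial-time algorithms when $r$ varies.

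Three questions remain open. We do not know whether the logarithms in (2) can be removed. We have not shown that the rules of Theorem 2.1 admit certificates in $\mathcal M_d$ of comparable degree, so the rate proved for the SDPs is that of (13). Finally, the dependence on the asymmetry for large dilations $\varepsilon>1$ is not determined here.
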